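# On the Critical Bandwidth of a Penalized Likelihood Density Estimator for Censored Data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* maximum penalized likelihood, Kaplan–Meier estimator, exponential spline, unimodality, critical bandwidth, points of increase.

## Abstract

We ask how much smoothing makes the Kaplan–Meier weighted Good–Gaskins density estimate unimodal. We work on a compact interval where the density $f$ is positive and $C^3$, its only critical point is a nondegenerate interior maximum, and the censoring survival function is positive and Lipschitz. The smallest bandwidth giving an estimate unimodal on this interval has order $n^{-1/5}(\log n)^{2/5}$, in contrast with the order $n^{-1/5}$ known for smooth kernels. After an explicit scaling, it has a limit law free of both underlying distributions. The logarithm comes from the scarcity of points of increase of a random walk. Unless $f^{1/2}$ is a cosine arc on the interval, every bandwidth giving a unimodal estimate incurs an $L_1$ error of order at least $n^{-2/5}(\log n)^{4/5}$ in probability. The results include the uncensored case.

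## 1. Introduction

Good and Gaskins (1971) proposed estimating a density $f$ by maximizing the log-likelihood minus a multiple of $\int((f^{1/2})')^2$. Klonias and Wierman (1985) adapted the method to censored data by putting the Kaplan–Meier estimator in place of the empirical distribution. Their estimate $f_{n,h}$ is the square of an exponential spline with bandwidth $h$, and they studied its consistency in several norms. For uncensored data, Eggermont and LaRiccia (1999) later obtained the $L_1$ rate $n^{-2/5}$ under smoothness and tail conditions.

These results do not describe the shape of the estimate. The spline is strictly convex between knots and has a concave corner at each uncensored observation, so any knot near the true mode may be a local maximum. If $f$ is unimodal, how large must $h$ be before the estimate is?

For kernel estimators, this threshold is the critical bandwidth of Silverman (1981). With the Gaussian kernel it has order $n^{-1/5}$ (Mammen, Marron and Fisher, 1992). Hall and York (2001) obtained its limit law, counting modes on a compact interval to exclude tail effects. Hall, Minnotte and Zhang (2004) treated continuously differentiable, compactly supported kernels, for which the number of modes need not be monotone in $h$. They showed that even the last multimodal bandwidth has order $n^{-1/5}$. In all these cases unimodality is compatible with the optimal order of smoothing. We know of no corresponding result for the penalized likelihood estimator, with or without censoring.

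The answer here is different. Suppose that $f$ has a single nondegenerate mode $\theta$ in a compact interval $J$, with the regularity stated in A1–A3 below. Let $\bar G$ be the censoring survival function, and let $\hat h_n$ be the smallest bandwidth at which $f_{n,h}$ is unimodal on $J$. We prove that

$$
\frac{\hat h_n}{b_n}\ \xrightarrow{d}\ \Big(\frac{\mathcal E}{R}\Big)^{2/5},
\qquad
b_n=\left(\frac{16\,f(\theta)\log^2 n}{25\,n\,\bar G(\theta)f''(\theta)^2}\right)^{1/5}. \tag{1.1}
$$

Here $\mathcal E$ is standard exponential,

$$R=\int_0^1 4s^3\Big(\max_{[s,1]}V-\min_{[s,1]}V\Big)ds,$$

and $V$ is an independent centered Gaussian process with covariance $\sqrt2/\{st(s+t)\}$. At this scale a unimodal bandwidth must be found from the data: any deterministic choice $h_n=O(b_n)$ fails with probability tending to one.

The order of $b_n$ has a simple informal explanation. Near $\theta$, the negative slope of the estimate at successive knots behaves, after rescaling, like a random walk with drift $\varepsilon\asymp h^2$. The estimate can be unimodal only if its mode lies at a point of increase of this walk. Such points occur in clusters, at rate $2\varepsilon^2/\log(1/\varepsilon)$. As $h$ doubles, the mode moves across about $(n/h^3)^{1/2}$ knots. It therefore meets about $(nh^5)^{1/2}/\log n$ clusters.

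The scarcity of points of increase is classical. Dvoretzky, Erdős and Kakutani (1961) showed that Brownian motion has none. Peres (1996) showed that an $m$-step symmetric walk has one with probability $O(1/\log m)$, and that this order is sharp. We need an exact constant and a Poisson-type limit under small drift, and we prove both.

Section 2 describes the estimator and the walk. Section 3 proves (1.1) and derives the cost of unimodality. Section 4 contains the auxiliary lemmas.

## 2. Formulation of the Problem

**The Data:** The lifetimes $X_1,\dots,X_n$ are positive and i.i.d., with density $f$ and distribution function $F$. They are censored by an independent i.i.d. sample $Y_1,\dots,Y_n$ with survival function $\bar G$, where $\bar G\equiv1$ is allowed. One observes $Z_i=X_i\wedge Y_i$ and whether $X_i\le Y_i$.

Let $T_1<T_2<\cdots$ be the uncensored observations, or *knots*, and let $N(t)=\#\{j:T_j\le t\}$. The Kaplan–Meier estimator $\hat F$ satisfies

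$$
d\hat F=\frac{\omega}{n}\,dN,\qquad \omega(t)=\frac{n\{1-\hat F(t-)\}}{\#\{i:Z_i\ge t\}}. \tag{2.1}
$$

Since $1/\omega$ is the left-continuous product-limit estimator of $\bar G$, the function $\omega$ is nondecreasing and at least 1.

**The Spline:** The estimate $f_{n,h}$ is proportional to $u^2$, where $u$ is the positive solution of

$$
u(t)=\frac1{2h}\int e^{-|t-s|/h}\,\frac{\mu(ds)}{u(s)}. \tag{2.2}
$$

Taking $\mu=d\hat F$ gives the whole-line estimator of Klonias and Wierman. Adding to $\mu$ its reflection about 0 gives their half-line estimator. Our results hold for both.

If $\mu$ has atoms $\mu_i$ at $s_i$, the numbers $c_i=\mu_i/u(s_i)$ minimize

$$\frac1{4h}\sum_{i,j}c_ic_je^{-|s_i-s_j|/h}-\sum_i\mu_i\log c_i .$$

The Hessian is positive definite, so the minimizer is unique and continuous in $h$.

By (2.2), $|u'|\le u/h$ and $u-h^2u''=\mu/u$. Taking derivatives from the right, put

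$$
g=u^2,\qquad v=h^2(u')^2,\qquad p=\tfrac12h^2g',\qquad L_h(t)=\frac{e^{-\sqrt2|t|/h}}{\sqrt2\,h}.
$$

Since $L_h$ is the Green function of $1-\frac12h^2d^2/dt^2$,

$$
dp=(g+v)\,dt-d\mu,\qquad g=L_h*\mu-L_h*v. \tag{2.3}
$$

The second identity underlies the kernel comparison of Eggermont and LaRiccia (1999). The first shows that $p$ increases strictly between knots and jumps down at each knot. In particular, local maxima occur only at knots.

Call a function *unimodal* on a compact interval $J\subset(0,\infty)$ if it is nondecreasing up to some point of $J$ and nonincreasing afterwards. Define

$$\mathcal U_n=\{h>0:\ f_{n,h}\text{ is unimodal on }J\},\qquad \hat h_n=\inf\mathcal U_n .$$

**Proposition 2.4:** *If $h\in\mathcal U_n$ and the extreme knots in $J$ are a distance $d$ apart, then $n\log\cosh(d/nh)\le\log(3n)$.*

*Proof.* On a gap of length $d_i$ between consecutive knots in $J$, the function $u$ is strictly convex and unimodal, hence monotone. Since $u''=u/h^2$ there, $\log u$ changes across the gap by at least $\log\cosh(d_i/h)$.

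By (2.1)–(2.3), $1/(2nh)\le g\le\sqrt2/h$ at every knot. Unimodality therefore bounds the sum of the absolute changes by $\log(2\sqrt2\,n)$. There are at most $n$ gaps, so Jensen's inequality gives the claim. □

**The Random Walk:** Let $Q(t)=\int_0^tf\bar G$. Replace each uncensored $Z_i$ by $Q(Z_i)$, and each censored one by an independent uniform variable on $(Q(\infty),1)$. This produces a uniform sample on $(0,1)$.

On an enlarged probability space there are therefore i.i.d. standard exponentials $(e_j)_{j\in\mathbb Z}$ such that

$$Q(T_j)=\Gamma_j/\Gamma_{n+1},\qquad\text{where }\Gamma_0=0,\quad \Gamma_j-\Gamma_{j-1}=e_j .$$

Set $S_j^\varepsilon=j-(1-\varepsilon)\Gamma_j$. Call $k$ an *$\varepsilon$-point* if $S_i^\varepsilon<S_k^\varepsilon<S_j^\varepsilon$ whenever $i<k<j$. Equivalently,

$$
(1-\varepsilon)|\Gamma_j-\Gamma_k|<|j-k|\qquad\text{for all }j\ne k. \tag{2.5}
$$

Call it *strong* if $S_i^\varepsilon+\frac23<S_k^\varepsilon<S_j^\varepsilon-\frac23$ whenever $i<k<j$. Both properties persist when $\varepsilon$ increases.

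## 3. The Critical Bandwidth

**Assumptions:** The interval $J$ lies in the interior of a compact interval $J^*\subset(0,\infty)$, and the following hold.

A1: $f$ is positive and three times continuously differentiable on $J^*$.

A2: $\bar G$ is positive and Lipschitz on $J^*$.

A3: $f'$ vanishes in $J$ only at an interior point $\theta$, and $\kappa=-f''(\theta)>0$.

Shrinking $J^*$, we may suppose that A1 and A2 hold on a neighborhood of it. Note that $|f'(t)|\ge c|t-\theta|$ on $J$.

The letters $c,C$ denote positive nonrandom constants, and $\tilde O(r)$ denotes a quantity bounded in modulus by $r\log^Cn$. Bounds on random quantities are uniform in the indicated variables and hold on an event whose probability tends to one.

Write

$$
\lambda=\log n,\qquad \rho=f(\theta)\bar G(\theta),\qquad k_0=\lfloor nQ(\theta)\rfloor,\qquad \varepsilon(h)=\frac{\kappa h^2}{2f(\theta)},
$$

and $J_n=[\theta-n^{-1/6},\theta+n^{-1/6}]$. Let $\Delta=\hat F-F$ on $J^*$, extended by constants to the left and right. Call $w$ *moderate* if $n^{-1/5}/\lambda\le w\le n^{-1/5}\lambda$. For such $w$, define

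$$
W_w(z)=\Big(\frac{n\bar G(\theta)}{f(\theta)w}\Big)^{1/2}\{\Delta(\theta+wz)-\Delta(\theta)\},
$$

$$
\Xi(w)=1+\sup_{j\in\mathbb Z}\frac{|S_j^0-S_{k_0}^0|}{(nw)^{1/2}(1+|j-k_0|/nw)^{2/3}}.
$$

We use the following facts, proved in Lemmas 4.4 and 4.7. First, $P(\Xi(w)>K)\le CK^{-2}$. Next, let $h,w$ be moderate, with $h/w$ in a fixed compact subset of $(0,\infty)$. At $t=\theta+wz\in J$,

$$
N(t)-k_0=n\int_\theta^tf\bar G+\tilde O(n^{1/2}), \tag{3.1}
$$

$$
p(t)=\tfrac12h^2f'(t)(1+o(1))+(L_h*\Delta-\Delta)(t)+\tilde O(n^{-4/5}), \tag{3.2}
$$

$$
|L_h*\Delta-\Delta|(t)+h|L_h'*\Delta|(t)\le C\,\Xi(w)(w/n)^{1/2}(1+|z|)^{2/3}. \tag{3.3}
$$

Finally, for distinct knots $T_j,T_k\in J_n$,

$$
\begin{gathered}
n\bar G(T_k)\{p(T_k)-p(T_j)\}=S_j^{\bar\varepsilon}-S_k^{\bar\varepsilon}+\tilde O(n^{-1/2}),\\
|\bar\varepsilon-\varepsilon(h)|\le o(h^2)+C\sup|L_h'*\Delta| .
\end{gathered} \tag{3.4}
$$

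Here $\bar\varepsilon$ depends on $j,k,h$, and the supremum is taken between the two knots. The same statement holds for $p(T_k-)-p(T_j-)$. Also, $n\bar G(T_k)\{p(T_k-)-p(T_k)\}=1+o(1)$.

Two consequences will let us verify (2.5).

(i) Suppose $h\in\mathcal U_n$ is moderate and the mode is $T_k\in J_n$. Then $p(T_j-)\le0\le p(T_k-)$ for later knots in $J_n$, and $p(T_j)\ge0\ge p(T_k)$ for earlier ones. By (3.4),

$$
(1-\bar\varepsilon)|\Gamma_j-\Gamma_k|\le|j-k|\{1+\tilde O(n^{-1/2})\}\qquad(T_j\in J_n,\ j\neq k). \tag{3.5}
$$

(ii) If $D\ge1$, $|k-k_0|\le D^3nw$ and $|j-k|\ge nw$, the definition of $\Xi$ gives

$$
|\Gamma_j-\Gamma_k|\le|j-k|\{1+CD^2\,\Xi(w)(nw)^{-1/2}\}. \tag{3.6}
$$

**Small Bandwidths:** Unimodality is not monotone in $h$, so all small bandwidths must be excluded simultaneously.

**Proposition 3.7:** *Under A1–A3, for all sufficiently small $x>0$,*

$$\limsup_{n\to\infty} P\big(\mathcal U_n\cap(0,xb_n]\ne\emptyset\big)\le Cx^{1/4}.$$

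*Proof.* We treat three ranges.

*Range 1: $h<n^{-0.55}$.* With probability tending to one, the knots in $J$ span at least half its length. Proposition 2.4 would then give $cn^{0.1}\le\log(3n)$, which is false for large $n$.

*Range 2: $n^{-0.55}\le h\le n^{-1/5}\lambda^{-1/50}$.* Put $w=n^{-1/5}\lambda^{-1/100}$. Fix an integer $m$ and a smooth probability density $\phi$ supported in $(0,1)$. Let

$$a_i(h)=\int\phi(z-i)\,g(\theta+wz)\,dz,\qquad -m\le i<m.$$

By Lemma 4.6, on $|t-\theta|\le mw$,

$$g=f(\theta)+L_h'*\Delta+O(w^2)+\tilde O(n^{-0.45}).$$

Both errors are $o((nw)^{-1/2})$. Integration by parts gives

$$
\Big(\frac{nw\bar G(\theta)}{f(\theta)}\Big)^{1/2}\{a_i(h)-f(\theta)\}
=-\int(L_{h/w}*\phi')(z-i)\,W_w(z)\,dz+o(1).
$$

Since $h/w\to0$ uniformly, Lemma 4.4(b) lets us replace $L_{h/w}*\phi'$ by $\phi'$, with an error that is $o_p(1)$ uniformly in $h$. The resulting variables converge jointly to $2m$ i.i.d. nondegenerate normals.

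Unimodality forces either $a_{-m}\le\dots\le a_{-1}$ or $a_0\ge\dots\ge a_{m-1}$. The upper limit of the probability that $\mathcal U_n$ meets this range is thus at most $2/m!$. Since $m$ is arbitrary, it is zero.

*Range 3: $n^{-1/5}\lambda^{-1/50}\le h\le xb_n$.* Cover this range by $O(\log\lambda)$ intervals $[w,2w]$ with $w=2^{-i}xb_n$. For each, put

$$A=(nw^5)^{1/2},\qquad K=(\lambda/A)^{1/20},\qquad B=1+K/A .$$

Then $c\lambda^{-1/20}\le A\le Cx^{5/2}\lambda$.

Suppose that $\Xi(w)\le K$ and $h\in\mathcal U_n\cap[w,2w]$. At $t=\theta+wz$, the first term of (3.2) has modulus at least $cw^3|z|$. By (3.3), the others total at most $Cw^3(K/A)(1+|z|)^{2/3}$. Hence $p$ has the sign of $f'$ near the ends of $J$, and the mode is an interior knot $T_k$.

Since $|p(T_k)|\le C/n$, the coordinate $z$ of $T_k$ satisfies $|z|\le C(K/A)(1+|z|)^{2/3}$. It follows that $1+|z|\le CB^3$, and then that $|z|\le CB^2K/A$. By (3.1),

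$$|k-k_0|\le Cnw\,B^2K/A\le CnwB^3 .$$

If $|j-k|\le nw$, then $|T_j-\theta|\le CB^3w$, so $T_j\in J_n$. By (3.3) and (3.4), $|\bar\varepsilon|\le CB^3w^2$. Apply (3.5) to these $j$, and (3.6) to all others, noting that $(nw)^{-1/2}=w^2/A$. This shows that $k$ is an $\varepsilon$-point for the nonrandom value $\varepsilon=C_1B^3w^2=n^{-2/5+o(1)}$, where $C_1$ is a large constant.

Lemma 4.1(a) now yields

$$
P\big(\mathcal U_n\text{ meets Range 3}\big)\le o(1)+C\sum_w\Big\{K^{-2}+\frac{1+AKB^8}{\lambda}\Big\}.
$$

We have $AKB^8\le C(AK+K^9A^{-7})$ and $K^9A^{-7}\le C\lambda^{5/6}$. The sum is therefore at most

$$C\sum_w(A/\lambda)^{1/10}+O(\lambda^{-1/6}\log\lambda)\le Cx^{1/4}+o(1).\qquad\square$$

**The Limit Law:** Let $W$ be two-sided standard Brownian motion, and set

$$V(s)=2s^{-2}\int L_s(z)W(z)\,dz,\qquad s>0.$$

Integration by parts gives $EV(s)V(t)=\sqrt2/\{st(s+t)\}$. Write $\operatorname{osc}(V;I)=\max_IV-\min_IV$.

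**Theorem 3.8:** *Under A1–A3, for $0\le x<y<\infty$,*

$$
P\big(\mathcal U_n\cap[xb_n,yb_n]=\emptyset\big)\to Ee^{-\Lambda(x,y)},
\qquad
\Lambda(x,y)=\int_0^y4s^3\operatorname{osc}(V;[s\vee x,y])\,ds .
$$

*Proof.* By Proposition 3.7 and monotone convergence, we may assume $x>0$. Write $b=b_n$, $a=5b/(4\lambda)$, and $h=sb$ with $s\in[x,y]$. The definition of $b$ gives

$$
\Big(\frac{f(\theta)b}{n\bar G(\theta)}\Big)^{1/2}=\kappa ab^2,
\qquad
\frac{2n\rho a\,\varepsilon(sb)^2}{\log(1/\varepsilon(sb))}\to s^4. \tag{3.9}
$$

*Step 1: locating the mode.* At $t=\theta+a\zeta\in J$, the first term of (3.2) has modulus at least $cab^2|\zeta|$. The others total at most $C\Xi(b)ab^2(1+|\zeta|/\lambda)$. So there is $M_n=O_p(1)$ such that, for all $s$ and all $|\zeta|\ge M_n$, $p(t)$ has the sign of $f'(t)$ and $|p(t)|\ge ab^2$. The jumps of $p$ are $O(1/n)=o(ab^2)$, so every local maximum in $J$ has $|\zeta|<M_n$.

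Put $V_n(s)=2s^{-2}\int L_sW_b$ and $\zeta_k=(k-k_0)/(n\rho a)$. For bounded $\zeta_k$, (3.1) gives $T_k=\theta+a(\zeta_k+o(1))$. Since $a/b\to0$, it follows from (3.2), (3.9) and Lemma 4.4(b) that

$$
p(T_k\pm)=\tfrac12\kappa ah^2\{V_n(s)-\zeta_k+o_p(1)\}, \tag{3.10}
$$

uniformly for $s\in[x,y]$ and bounded $\zeta_k$. For such $k$ and $|j-k|\le nb$, (3.3) and (3.4) give $\bar\varepsilon=\varepsilon(h)(1+o_p(1))$.

*Step 2: separating the two scales.* Let $\mathcal C_n=\{j:|j-k_0|\le nb\lambda^{-1/2}\}$. Lemma 4.4(b) approximates $W_b$ by a partial sum process. Set its increments with $j\in\mathcal C_n$ equal to zero, and define $V_n^*$ from the resulting process as $V_n$ was defined from $W_b$.

By Kolmogorov's inequality, this deletion changes the process uniformly by $O_p(\lambda^{-1/4})$. Hence $V_n^*-V_n\to0$ in probability, and $V_n^*\xrightarrow{d}V$, in $C[x,y]$.

By Lemma 4.1(b), when $\varepsilon\asymp b^2$, the $\varepsilon$-points and strong $\varepsilon$-points with bounded $\zeta_k$ can be determined from $(e_j)_{j\in\mathcal C_n}$, with error probability $O(e^{-c\lambda^{3/2}})$. These variables are independent of $V_n^*$.

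*Step 3: a necessary condition and a sufficient condition.* Fix $\eta\in(0,1)$ and a partition $x=s_0<\dots<s_m=y$. Let $I_i^+$ be the interval $V_n^*([s_{i-1},s_i])$ lengthened by $\eta$ at each end. Let $I_i^-$ be the same interval shortened by $\eta$ at each end, possibly to the empty set. Put

$$\varepsilon_i^+=(1+\eta)\varepsilon(s_ib),\qquad \varepsilon_i^-=(1-\eta)\varepsilon(s_{i-1}b).$$

With probability tending to one, both of the following hold.

(N) If $\mathcal U_n$ meets $[s_{i-1}b,s_ib]$, there is an $\varepsilon_i^+$-point $k$ with $\zeta_k\in I_i^+$.

(S) If there is a strong $\varepsilon_i^-$-point $k$ with $\zeta_k\in I_i^-$, then $\mathcal U_n$ meets $[s_{i-1}b,s_ib]$.

For (N), let $T_k$ be the mode. Step 1 gives $\zeta_k\in I_i^+$. Condition (2.5) follows from (3.5) when $|j-k|\le nb$. It follows from (3.6) otherwise, because $\Xi(b)(nb)^{-1/2}=o_p(b^2)$.

For (S), the quantity $p(T_k-)+p(T_k)$ is continuous in $h$. By (3.10), it takes both signs on $[s_{i-1}b,s_ib]$. Choose $h$ at which it vanishes. At this bandwidth,

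$$n\bar G(T_k)\,p(T_k-)=-n\bar G(T_k)\,p(T_k)=\tfrac12+o(1).$$

For $|j-k|\le nb$ we have $\bar\varepsilon\ge\varepsilon_i^-$. Since $k$ is strong, (3.4) gives

$$
n\bar G(T_k)\,p(T_j-)\le-\tfrac16+o(1)\quad(j>k),
\qquad
n\bar G(T_k)\,p(T_j)\ge\tfrac16-o(1)\quad(j<k).
$$

Now $p$ increases between knots. Throughout the span of these knots, it is therefore positive to the left of $T_k$ and negative to the right. That span contains $\{|\zeta|\le M_n\}$, and Step 1 supplies the correct signs on the rest of $J$. Thus $h\in\mathcal U_n$.

*Step 4: computing the probabilities.* By Step 2, we may treat $V_n^*$ as independent of the points. By Skorokhod representation, we may then condition on a sequence of its paths converging uniformly to a path of $V$.

Split $\bigcup_iI_i^\pm$ into a bounded number of disjoint intervals, on each of which the largest $i$ with $\zeta\in I_i^\pm$ is constant. By monotonicity in $\varepsilon$, only that index matters. By Lemma 4.1(c) and (3.9), the probabilities that no points as in (N), respectively (S), exist for any $i$ converge to

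$$
E\exp\Big\{-(1+\eta)^2\!\int\max_i s_i^4\,1_{I_i^+}(\zeta)\,d\zeta\Big\},
\qquad
E\exp\Big\{-(1-\eta)^2\!\int\max_i s_{i-1}^4\,1_{I_i^-}(\zeta)\,d\zeta\Big\}.
$$

The intervals here are formed from $V$. By Step 3, these two numbers bracket the lower and upper limits of the probability in the theorem.

Let $\eta\downarrow0$. The first integral becomes

$$\int_0^y4s^3\,\Big|\bigcup_{i:\,s_i>s}V([s_{i-1},s_i])\Big|\,ds,$$

and the second is the same with the condition $s_{i-1}>s$. Since $V$ is continuous, both tend to $\Lambda(x,y)$ as the mesh tends to zero. Bounded convergence completes the proof. □

**Corollary 3.11:** *Under A1–A3:*

*(a) The limit law (1.1) holds, and $0<R<\infty$ almost surely.*

*(b) $P(h_n\in\mathcal U_n)\to0$ for every deterministic sequence $h_n=O(b_n)$.*

*Proof.* The processes $V(y\,\cdot)$ and $y^{-3/2}V$ have the same law. Hence $E\sup_{[s,1]}|V|\le Cs^{-3/2}$, and so $ER<\infty$. Also $R>0$, since $V(1/2)\ne V(1)$ almost surely.

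By the same scaling, $\Lambda(0,y)$ has the law of $y^{5/2}R$. Thus $Ee^{-\Lambda(0,y)}=P\{(\mathcal E/R)^{2/5}>y\}$. This is continuous in $y$, and (a) follows.

For (b), pass to a subsequence along which $h_n/b_n\to s\in[0,\infty)$. Then use $\Lambda((s-\eta)\vee0,s+\eta)\to0$ as $\eta\downarrow0$. □

**The Cost of Unimodality:** The next result applies to every rule for choosing $h$, including rules that know $f$.

**Theorem 3.12:** *Assume A1–A3, and suppose that $(f^{1/2})''/f^{1/2}$ is not constant on $J$. Then*

$$
\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ P\Big(\inf_{h\in\mathcal U_n}\int_J|f_{n,h}-f|\ge\eta\,n^{-2/5}(\log n)^{4/5}\Big)=1 .
$$

*Proof.* Put $\hat u=f_{n,h}^{1/2}$ and $d=\int_J|\hat u-f^{1/2}|$, so that $d\le C\int_J|f_{n,h}-f|$. By Proposition 3.7, it suffices to show that $d\ge c(h^2\wedge1)$ simultaneously for all $h\ge n^{-1/5}$. We may suppose that $d$ is below a small fixed constant.

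By Lemma 4.6, $|\hat u'/\hat u|\le C$ on $J$. Since $d$ is small, $\hat u$, $1/\hat u$ and $\hat u'$ are then bounded there. Moreover, $\hat u-h^2\hat u''=c_h\,\mu/\hat u$ for some $c_h>0$. Test this equation against a fixed smooth $\phi$ supported inside $J$. Integration by parts and R2 of Section 4 give $\int(\phi/\hat u)\,d\Delta=\tilde O(n^{-1/2})$. Therefore

$$
\int\phi f^{1/2}-h^2\!\int\phi\,(f^{1/2})''+O((1+h^2)d)
=c_h\Big\{\int\phi f^{1/2}+O(d)+\tilde O(n^{-1/2})\Big\}.
$$

A choice with $\int\phi f^{1/2}=1$ gives $c_h\le C(1+h^2)$. By linear independence, there is another choice with $\int\phi f^{1/2}=0$ and $\int\phi\,(f^{1/2})''=1$. It gives

$$h^2\le C(1+h^2)\{d+\tilde O(n^{-1/2})\}.$$

Since $h^2\ge n^{-2/5}$, the last error term can be absorbed on the left. □

The same lower bound follows for the Hellinger, $L_2$ and supremum distances.

*Remark.* Theorem 3.8 and Corollary 3.11 also hold, with the same $b_n$, for the Laplace kernel estimator $g=L_h*d\hat F$. Set $v=0$ throughout. In Proposition 2.4, argue with $g''=2g/h^2$ between knots, which changes only the constants.

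## 4. Auxiliary Lemmas

We use three standard facts.

R1: By Bernstein's inequality and a union bound, $S_j^0-S_i^0=\tilde O(|j-i|^{1/2})$ for $0\le i,j\le n+1$.

R2: If $P(Z_1>\tau)>0$, then $\sup_{t\le\tau}|\hat F(t)-F(t)|=O_p(n^{-1/2})$; see Gill (1983). The same bound holds for the empirical distribution of the $Z_i$. Hence $\omega=1/\bar G+\tilde O(n^{-1/2})$ on $J^*$.

R3: For a random walk with positive mean, the first strict ascending ladder epoch has mean $1/P(S_j>0\text{ for all }j\ge1)$; see Feller (1971, Chapter XII).

**Lemma 4.1:** *Let $\varepsilon>0$ be small, let $\ell=\log(1/\varepsilon)$, and let $I$ be an interval of $m$ integers.*

*(a) The probability that $I$ contains an $\varepsilon$-point is at most $C(1+m\varepsilon^2)/\ell$.*

*(b) Suppose the defining inequalities are tested only at indices within distance $d$ of $I$. With probability at least $1-4e^{-d\varepsilon^2/3}$, this changes neither the $\varepsilon$-points nor the strong $\varepsilon$-points in $I$.*

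*(c) Fix $r$ and let $\varepsilon\to0$. Suppose $I_1,\dots,I_r$ are disjoint integer intervals, $\varepsilon_i\asymp\varepsilon$, and $2|I_i|\varepsilon_i^2/\ell\to\Lambda_i<\infty$. Then*

$$P(\text{no }I_i\text{ contains an }\varepsilon_i\text{-point})\to e^{-\sum_i\Lambda_i}.$$

*The same limit holds for strong points.*

*Proof.* Write $S=S^\varepsilon$. Its steps are less than 1 and have mean $\varepsilon$.

*Ruin probabilities.* Let $\gamma>0$ solve $1-e^{-\gamma}=(1-\varepsilon)\gamma$. Then $\gamma\sim2\varepsilon$ and $e^{-\gamma S_j}$ is a martingale. Downward overshoots are exponential with mean $1-\varepsilon$, so optional stopping gives

$$\psi(y):=P(y+S_j>0\text{ for all }j\ge1)=1-e^{-\gamma(y+1)},\qquad y\ge0.$$

Put $q=\psi(0)\sim2\varepsilon$ and $\sigma=\inf\{j\ge1:S_j\le0\}$. Let $\pi(y)$ be the probability that $S$ exceeds $y$ before $\sigma$. The strong Markov property gives $q/\psi(y+1)\le\pi(y)\le q/\psi(y)$. Consequently,

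$$
\frac{1-\varepsilon}{y+2}\le\pi(y)\le\frac1{y+1}+q. \tag{4.2}
$$

*Renewal structure.* Each integer is an $\varepsilon$-point with probability $q^2$. Given that $k$ is one, the subsequent walk is independent of the past and is distributed as $S$ conditioned to stay positive. The earlier $\varepsilon$-points are then determined by the past. Thus the points form a stationary renewal process, and the pieces of the walk between them are i.i.d.

Given a point at 0, the probability of a point at $k\ge0$ is

$$\beta_k=P(k<\sigma\text{ and }k\text{ is a strict ascending ladder epoch}),\qquad\beta_0=1.$$

Put $U(m)=\sum_{k=0}^m\beta_k$ and $m_0=\lceil\varepsilon^{-2}\rceil$. We claim that

$$
U(m)=(q/\varepsilon)\{\ell+O(m\varepsilon^2)\},\qquad m\ge m_0. \tag{4.3}
$$

Let $\bar S=\max_{0\le j\le m\wedge\sigma}S_j$. Stop the sequence of ladder heights at the first ladder epoch after $m\wedge\sigma$. The expected number of terms is $U(m)$, and their sum lies in $[\bar S,\bar S+1]$. Each has mean $\varepsilon/q$ by R3. Wald's identity gives $U(m)=(q/\varepsilon)(E\bar S+O(1))$.

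By (4.2) and Doob's inequality,

$$
E\bar S\le\int_0^{1/\varepsilon}\pi(y)\,dy+\pi(1/\varepsilon)\big(1+\varepsilon m+2\sqrt m\big)\le\ell+Cm\varepsilon^2 .
$$

For the reverse bound, let $\sigma'=\inf\{j\ge1:S_j\notin(0,1/\varepsilon]\}$. Then

$$\varepsilon E\sigma'=ES_{\sigma'}\le(1+1/\varepsilon)\pi(1/\varepsilon)\le C.$$

Markov's inequality and (4.2) now give

$$E\bar S\ge\int_0^{1/\varepsilon}\{\pi(y)-P(\sigma'>m)\}\,dy\ge\ell-C .$$

This proves (4.3).

*Part (a).* Let $r_j$ be the probability that a renewal gap exceeds $j$, and let $P_m$ be the probability that $I$ contains a point. Decomposing according to the last point gives

$$P_m=q^2\sum_{j=0}^{m-1}r_j,\qquad \sum_{k=0}^i\beta_kr_{i-k}=1\quad(i\ge0).$$

Sum the second identity over $i<m$, and separately over $i<m+m_0$. This yields

$$\frac{q^2m}{U(m)}\le P_m\le\frac{q^2(m+m_0)}{U(m_0)}.$$

Together with (4.3), this proves (a). It also shows that $P_m\sim2m\varepsilon^2/\ell$ whenever $1\ll m\varepsilon^2\ll\ell$.

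*Part (b).* For small $\varepsilon$, we have $Ee^{-\varepsilon S_1}\le e^{-\varepsilon^2/3}$. The maximal inequality for the supermartingale $e^{-\varepsilon S_j}$ gives

$$P\Big(\inf_{j\ge d}S_j\le1\Big)\le2e^{-d\varepsilon^2/3}.$$

Any $k\in I$ passing the restricted test has $S_{\min I}\le S_k\le S_{\max I}$. Apply the displayed bound forwards from $\max I$ and backwards from $\min I$.

*Part (c).* Divide each $I_i$ into blocks of length $\lceil\varepsilon^{-2}\ell^{2/3}\rceil$, each with its own two margins of length $\lceil\varepsilon^{-2}\ell^{1/3}\rceil$, and one remainder. There are $O(\ell^{1/3})$ blocks. By (a), the margins and remainders contain a relevant point with probability $O(\ell^{-1/3})$.

By (b), we may test each block using only that block and its margins. The resulting events are independent. Their probabilities tend to zero and, by the asymptotic formula for $P_m$, sum to $\sum_i\Lambda_i+o(1)$. This proves the first limit.

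For strong points, consider the pieces following the first point in $I_i$. Each consists of a single step exceeding $2/3$ with probability $P(S_1>2/3)>1/4$. Two consecutive pieces of this kind make their common endpoint strong.

Fix $K$, and define $m_0$ and $U$ with $\varepsilon_i$ in place of $\varepsilon$. Since $r_{m_0}\le1/U(m_0)\to0$, the first $2K$ pieces have total length at most $2Km_0$ with probability tending to one. By (a), the last $2Km_0$ integers of $I_i$ contain no point with probability tending to one. Hence

$$\limsup P(I_i\text{ contains a point but no strong point})\le(15/16)^K.$$

Letting $K\to\infty$ completes the proof. □

The next lemma relates the Kaplan–Meier estimator to the walk. Put $\xi=N-\Gamma_{n+1}Q$, so that $\xi(T_j)=S_j^0$.

**Lemma 4.4:** *Assume A1–A3.*

*(a) Formula (3.1) holds on $J^*$. For $s,t\in J^*$,*

$$
n\bar G(s)\{\Delta(t)-\Delta(s)\}=\xi(t)-\xi(s)+\tilde O(n^{-1/2}+n^{1/2}|t-s|), \tag{4.5}
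$$

*and $\Delta(t)-\Delta(s)=\tilde O\big(n^{-1}+(|t-s|/n)^{1/2}\big)$.*

*(b) For moderate $w$, we have $P(\Xi(w)>K)\le CK^{-2}$ and $|W_w(z)|\le C\Xi(w)(1+|z|)^{2/3}$ for all $z$. Locally uniformly in $z$,*

$$W_w(z)=(n\rho w)^{-1/2}\big(S^0_{k_0+\lfloor n\rho wz\rfloor}-S^0_{k_0}\big)+o(1).$$

*In particular, $W_w\xrightarrow{d}W$ locally uniformly along deterministic moderate sequences, and (3.3) holds.*

*Proof.* (a) We have $\Gamma_{N(t)}\le\Gamma_{n+1}Q(t)<\Gamma_{N(t)+1}$. Thus R1 gives

$$\xi(t)=S^0_{N(t)}+\tilde O(1),\qquad \Gamma_{n+1}=n+\tilde O(n^{1/2}),$$

and (3.1) follows. Since $|N(t)-N(s)|\le Cn|t-s|+|\xi(t)-\xi(s)|$, R1 also gives

$$\xi(t)-\xi(s)=\tilde O\big(1+(n|t-s|)^{1/2}\big).$$

By (2.1),

$$n\,d\Delta=\omega\,d\xi+(\omega\Gamma_{n+1}\bar G-n)f\,dt .$$

The coefficient of $dt$ is $\tilde O(n^{1/2})$ by R2. Between $s$ and $t$, the function $\omega-1/\bar G(s)$ is monotone and is $\tilde O(n^{-1/2}+|t-s|)$. Integration by parts bounds its integral against $d\xi$ by

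$$\tilde O\Big((n^{-1/2}+|t-s|)\big(1+(n|t-s|)^{1/2}\big)\Big)=\tilde O(n^{-1/2}+n^{1/2}|t-s|).$$

This proves (4.5). The bound on the increments of $\Delta$ follows from it.

(b) Apply Kolmogorov's inequality on the ranges $|j-k_0|\le2^inw$. This gives $P(\Xi(w)>K)\le CK^{-2}\sum_{i\ge0}2^{-i/3}$.

For $\theta+wz\in J^*$, part (a) gives

$$W_w(z)=(n\rho w)^{-1/2}\big(S^0_{N(\theta+wz)}-S^0_{N(\theta)}\big)+\tilde O\big((nw)^{-1/2}+w^{1/2}|z|\big).$$

Here $w^{1/2}|z|\le Cw^{1/6}|z|^{2/3}$, and $|N(\theta+wz)-k_0|\le Cnw(1+|z|)$ by (3.1). The bound on $W_w$ follows. It extends to all $z$ because $\Delta$ is constant on each side of $J^*$.

For bounded $z$, (3.1) gives $N(\theta+wz)=k_0+n\rho wz+\tilde O(nw^2+n^{1/2})$. The local approximation now follows from R1, and weak convergence from Donsker's theorem. Finally, (3.3) follows from the bound on $W_w$, since $h|L_h'|=\sqrt2L_h$ and $\int L_h'=0$. □

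It remains to control the nonlinear term $v$ in (2.3).

**Lemma 4.6:** *Assume A1–A3. There is $h_0>0$ such that, uniformly for $n^{-0.55}\le h\le h_0$ and $t\in J$,*

$$
v=E_1,\qquad g=f+\tfrac12h^2f''+L_h'*\Delta+E_2,\qquad p=\tfrac12h^2f'+L_h*\Delta-\Delta+hE_3,
$$

*where each $E_i$ is $O(h^2(t-\theta)^2+h^3)+\tilde O(1/nh)$. Moreover, $|u'/u|\le C$ on $J$ for all $h\ge n^{-1/5}$.*

*Proof.* Choose compact intervals $J\subset J_1\subset J_2\subset J^*$, each in the interior of the next. The measure $\mu$ has mass at most 2 and equals $f\,dt+d\Delta$ on $J^*$. On $J_2$, contributions to convolutions from outside $J^*$ are exponentially small in $1/h$. Taylor's formula therefore gives, on $J_2$,

$$L_h*\mu=f+\tfrac12h^2f''+L_h'*\Delta+O(h^3),$$

$$\tfrac12h^2(L_h*\mu)'=\tfrac12h^2f'+L_h*\Delta-\Delta+O(h^4).$$

By Lemma 4.4(a), both $L_h'*\Delta$ and $h^{-1}(L_h*\Delta-\Delta)$ are $\tilde O((nh)^{-1/2})$. Thus $D_0=h|(L_h*\mu)'|$ satisfies

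$$D_0\le Ch(|t-\theta|+h)+\tilde O((nh)^{-1/2})\quad\text{on }J_2,$$

while $D_0\le2/h$ everywhere.

Put $D=h|g'|$. The inequality $|u'|\le u/h$ gives $v\le D/2$. By (2.3), $D\le D_0+2^{-1/2}L_h*D$. Since $D$ is bounded, iteration yields

$$D\le\sum_{k\ge0}2^{-k/2}L_h^{*k}*D_0 .$$

The integral of $e^{|t|/4h}$ against the measure $\sum_k2^{-k/2}L_h^{*k}$ is at most $\sum_k(\sqrt2-\frac14)^{-k}<\infty$. Consequently,

$$D+L_h*D\le Ch(|t-\theta|+h)+\tilde O((nh)^{-1/2})\quad\text{on }J_1.$$

For small $h_0$, it follows that $g\ge L_h*\mu-\frac12L_h*D\ge c$ on $J_1$. Therefore

$$v=\frac{D^2}{4g}\le Ch^2\{(t-\theta)^2+h^2\}+\tilde O(1/nh)\quad\text{on }J_1.$$

As $v\le g\le\sqrt2/h$ everywhere, $L_h*v$ obeys the same bound on $J$. So does $h|(L_h*v)'|\le\sqrt2L_h*v$. Substitution in (2.3) gives the three expansions.

Finally, $|u'/u|=D/(2hg)\le C$ on $J$ when $n^{-1/5}\le h\le h_0$. For $h>h_0$, we have $|u'/u|\le1/h_0$. □

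**Lemma 4.7:** *Under A1–A3, for moderate $h$, formulas (3.2) and (3.4) hold, as do the statements following (3.4).*

*Proof.* Formula (3.2) follows from Lemma 4.6, since $h^3(t-\theta)^2\le Ch^3|f'(t)|$ on $J$. The same lemma gives

$$f-g-v=\tfrac12\kappa h^2(1+o(1))-L_h'*\Delta\quad\text{on }J_n.$$

By (2.3),

$$p(T_k)-p(T_j)=\Delta(T_j)-\Delta(T_k)+\int_{T_k}^{T_j}(f-g-v)\,dt .$$

Multiply by $n\bar G(T_k)$, apply (4.5), and use $\Gamma_j-\Gamma_k=n\rho(T_j-T_k)(1+o(1))$. The error $\tilde O(n^{1/2}|T_j-T_k|)$ in (4.5) is $o(h^2)|\Gamma_j-\Gamma_k|$. We obtain

$$S_j^0-S_k^0+\bar\varepsilon(\Gamma_j-\Gamma_k)+\tilde O(n^{-1/2}),$$

with $\bar\varepsilon$ as stated. This is (3.4).

The argument for left limits is identical, because $\xi(T_j-)=S_j^0-1$. Finally, $n\bar G(T_k)\{p(T_k-)-p(T_k)\}=\bar G(T_k)\omega(T_k)=1+o(1)$ by (2.1) and R2. □
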